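# Short Proofs of Concentration Inequalities for Exchangeable Tensors and Matrix-valued Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Barber proved five Hoeffding- and Bernstein-type bounds for weighted sums of (i) mode-exchangeable tensors and (ii) exchangeable matrices. We derive all five, with the same or better constants, from two short lemmas.

The first lemma is proved by a first-derivative test. It gives the tensor Hoeffding bound and lowers its inflation factor from $1+O(\log N/N)$ to $1+2/N$. The second bounds a sum along a random diagonal of a matrix array. It gives the other four theorems, and its proof does not need Lieb's concavity theorem.

## 1 Introduction

Consider a weighted sum
$$\langle w,X\rangle=w_1X_1+\cdots+w_NX_N$$
with fixed weights and random $X_i\in[-1,1]$. For independent data, the inequalities of Hoeffding and Bernstein control its moment generating function (MGF). Barber [3] showed that both survive under exchangeability, at the price of a factor $1+\epsilon_N$ with $\epsilon_N\asymp(\log N)/N$. Cheng and Barber [4] carried this over to two structured settings:

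1. **Mode-exchangeable tensors.** The statistic is the inner product of a fixed tensor with a random tensor whose law is unchanged by permuting any one mode.
2. **Exchangeable matrices.** The statistic is $\sum_kW_kX_k$, for fixed matrices $W_k$ and exchangeable matrices $X_k$.

The proofs of their five main theorems take about eleven pages. *How much of that machinery is needed?* Table 1 summarizes our answer. We state the theorems in Secs. 2 and 3, numbered as in [4], and give a sharp scalar bound in Sec. 4. Complete proofs are in the appendices.

| Result | Argument in [4] | Argument here |
|---|---|---|
| Theorem 1 | Martingale within each mode, pseudo-inverse reweighting, average over permutation matrices | Lemma B.1 and Hölder's inequality |
| Theorem 2 | Centered martingale, separate averages for the sum and its conditional variances | Lemma B.2 |
| Theorems 3, 4 | Symmetrization, Lieb's theorem, Rademacher cumulant bound, pseudo-inverse reweighting | Lemma B.2 |
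| Theorem 5 | Lieb's theorem, Bernstein cumulant bound, averaging lemma for the variances | Lemma B.2 |

**Table 1.** The ingredients of the two sets of proofs.

### 1.1 Related work

Barber's scalar proofs [3] reveal the data sequentially, following Waudby-Smith and Ramdas [12], and then average over all orderings. Her Hoeffding bound also requires reweighting by a pseudo-inverse. The proofs in [4], the only ones we know for tensors and matrices, adapt this scheme to each setting.

Lee and Kim [8] improved the scalar Hoeffding factor to $1+3/(2N)+O(N^{-2})$. They reduce to sign vectors, show that extremal weights take two values, and apply a hypergeometric martingale bound. They leave open both the best coefficient of $1/N$ and the extension to tensors.

The trace-exponential method for matrices is due to Ahlswede and Winter [1], and Tropp [11] sharpened it using Lieb's theorem. Oliveira [9] obtained a matrix martingale bound with larger constants from the Golden–Thompson inequality. Bacry, Gaïffas and Muzy [2] obtained sharp constants without Lieb's theorem in continuous time. Our Lemma A.2 is a discrete counterpart of their supermartingale property.

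### 1.2 Our contributions

For the tensor Hoeffding bound, we keep the mode-wise decomposition of [4] and note that Hölder's inequality reduces each mode to the scalar case. As in [8], we then pass to sign vectors and consider extremal weights. The new point is that the log-MGF minus the desired quadratic has no critical point except the origin. This replaces the sequential martingale, the reweighting and the average over orderings.

For the other four theorems, we prove one inequality for arrays. Here we keep Barber's average over orderings, a device also found in Radhakrishnan's proof of Brégman's theorem [10]. Two changes shorten the argument. We do not center the increments, so there are no conditional variances to track and only one average to compute. We also replace Lieb's theorem by the fact that a convex function lies above its tangent line. The Hoeffding and Bernstein bounds then differ only in the choice of a scalar inequality. For the former we use Delyon's inequality [5], which was applied to matrices in [7].

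**Notation.** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The space $\mathbb S^d$ of real symmetric $d\times d$ matrices carries the semidefinite order $\preceq$.

Let $H_n=\sum_{j\le n}1/j$ and $\epsilon_1=0$. For $n\ge2$, let
$$\epsilon_n=\frac{H_n-1}{n-H_n},\qquad \theta_n=\frac{\epsilon_n}{1+\epsilon_n}=\frac{H_n-1}{n-1}.$$
Since $\theta_n$ is the mean of $\frac12,\dots,\frac1n$, it lies between their harmonic mean $\frac2{n+2}$ and $\frac12$. Hence
$$2/n\le\epsilon_n\le1\qquad(n\ge2).\tag{1}$$
In all tail bounds, $\delta\in(0,1)$ and the threshold is understood to be positive. A zero threshold occurs only when the centered statistic vanishes.

## 2 Bounds for mode-exchangeable tensors

Let $W\in\mathbb R^{N_1\times\cdots\times N_K}$ be fixed, and let $X$ be a random tensor of the same shape with entries in $[-1,1]$. Assume that $X$ is *mode-exchangeable*: permuting the indices of any one mode leaves its law unchanged. With a bar denoting the mean of all entries, set
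$$Z=\langle W,X\rangle-\mathbb E[\langle W,X\rangle\mid\overline X]=\langle W,X\rangle-N_1\cdots N_K\,\overline W\,\overline X.$$

Put $P_k=\prod_{l<k}N_l$ and $R_k=\prod_{l>k}N_l$. For a tensor $A$, let $\overline A_k$ be its average over modes $k+1,\dots,K$. Define the $P_k\times N_k$ matrix
$$A^{(k)}_{ai}=(\overline A_k)_{ai}-(\overline A_{k-1})_a,\qquad a\in[N_1]\times\cdots\times[N_{k-1}],\quad i\in[N_k].$$
Each of its rows sums to zero. In the notation of [4], it is $\overline A_k\times_k\mathsf P^\perp_{\mathbf 1_{N_k}}$. Finally, let $\sigma^2_{W,k}=R_k\|W^{(k)}\|_F^2$.

### 2.1 The Hoeffding bound

**Theorem 1 (Tensor Hoeffding bound).** *For all $\lambda\in\mathbb R$,*
$$\mathbb E e^{\lambda Z}\le e^{\lambda^2\nu/2},\qquad\text{where}\quad \nu=\prod_{l=1}^KN_l\cdot\sum_{k=1}^K\frac{1+2/N_k}{N_k}\,\sigma^2_{W,k}.$$
*Hence $\mathbb P\{Z\ge\sqrt{2\nu\log(1/\delta)}\}\le\delta$.*

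The statement in [4] has $\epsilon_{N_k}$ in place of $2/N_k$. It follows from ours by (1), since $\sigma_{W,k}=0$ when $N_k=1$. See Appendix B.1 for the proof.

### 2.2 The Bernstein bound

Define
$$c_k=(1+\epsilon_{N_k})R_k,\qquad \omega_k=\max_i\sum_a|W^{(k)}_{ai}|,\qquad b=\tfrac23\max_kc_k\omega_k,$$
$$\widetilde\sigma^2_{X,k}=\frac{\|X^{(k)}\|_F^2}{N_k}+\epsilon_{N_k}P_k\max_{a,i}|X^{(k)}_{ai}|^2.$$
The quantity $\omega_k$ is called $\|\overline w_k\|_\infty$ in [4].

**Theorem 2 (Tensor Bernstein bound).** *If $b|\lambda|<1$, then*
$$\mathbb E\big[e^{\lambda Z}\mid\widetilde\sigma_{X,1},\dots,\widetilde\sigma_{X,K}\big]\le\exp\Big\{\frac{\lambda^2}2\sum_{k=1}^K\frac{c_k\sigma^2_{W,k}\widetilde\sigma^2_{X,k}}{1-\frac23|\lambda|c_k\omega_k}\Big\}.$$
*Hence, with $\nu=\sum_kc_k\sigma^2_{W,k}\widetilde\sigma^2_{X,k}$,*
$$\mathbb P\big\{Z\ge\sqrt{2\nu\log(1/\delta)}+b\log(1/\delta)\big\}\le\delta.$$

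See Appendix B.2 for the proof.

## 3 Bounds for matrix-valued data

Let $W_1,\dots,W_N\in\mathbb R^{p\times q}$ be fixed, and let $X_1,\dots,X_N\in\mathbb R^{q\times r}$ be exchangeable with $\|X_k\|\le1$. Bars now denote averages over $k$, and
$$Z=\sum_{k=1}^NW_kX_k-N\,\overline W\,\overline X=\sum_{k=1}^NW_k(X_k-\overline X).$$
For $A\in\mathbb R^{p\times r}$, write
$$\mathcal D(A)=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix},\qquad\overline{\exp}(A)=\frac{\operatorname{Tr}e^{\mathcal D(A)}}{p+r}.$$
Both the norm and the largest eigenvalue of $\mathcal D(A)$ equal $\|A\|$. We abbreviate $s_\delta=\log\frac{p+r}\delta$. The three theorems below are proved in Appendix C.

### 3.1 The Hoeffding bound (general case)

**Theorem 3 (Generic matrix Hoeffding bound).** *Let $\sigma^2=\sum_k\|W_k\|^2$. For all $\lambda\in\mathbb R$,*
$$\mathbb E\,\overline{\exp}(\lambda Z)\le e^{2\lambda^2(1+\epsilon_N)^2\sigma^2},\qquad\text{and hence}\qquad\mathbb P\big\{\|Z\|\ge2(1+\epsilon_N)\sigma\sqrt{2s_\delta}\big\}\le\delta.\tag{2}$$

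The exponent in [4] is four times as large.

### 3.2 The Hoeffding bound (under commutativity conditions)

**Assumption 1.** There are fixed $V_1,\dots,V_N\in\mathbb R^{\widetilde q\times r}$ and a measurable map $\iota:\mathbb R^{q\times r}\to\mathbb R^{p\times\widetilde q}$ such that $W_kx=\iota(x)V_k$ for all $k$ and all $x$ in the support of $X_1$. The matrices $\widetilde X_k=\iota(X_k)$ satisfy $\|\widetilde X_k\|\le1$.

Write $\sigma_W^2=\|\sum_kW_kW_k^\top\|$ and $\sigma_V^2=\|\sum_kV_k^\top V_k\|$.

**Theorem 4 (Matrix Hoeffding bound).** *Under Assumption 1, the bounds (2) hold with $\sigma^2=\max\{\sigma_W^2,\sigma_V^2\}$.*

The exponent in [4] is $8\lambda^2(1+\epsilon_N)\sigma^2$, which is at least twice as large by (1).

### 3.3 The Bernstein bound (under commutativity conditions)

Let $\xi_k=X_k-\overline X$ and $\widetilde\xi_k=\widetilde X_k-\overline{\widetilde X}$, and define
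$$\widetilde\sigma_X^2=\Big\|\frac1N\sum_k\xi_k\xi_k^\top\Big\|+\epsilon_N\max_k\|\xi_k\|^2,\qquad\widetilde\sigma_{\widetilde X}^2=\Big\|\frac1N\sum_k\widetilde\xi_k^\top\widetilde\xi_k\Big\|+\epsilon_N\max_k\|\widetilde\xi_k\|^2.$$

**Theorem 5 (Matrix Bernstein bound).** *Under Assumption 1, let $L=\min\{\max_k\|W_k\|,\max_k\|V_k\|\}$ and*
$$b=\tfrac23(1+\epsilon_N)L,\qquad\nu=(1+\epsilon_N)\max\big\{\widetilde\sigma_X^2\sigma_W^2,\ \widetilde\sigma_{\widetilde X}^2\sigma_V^2\big\}.$$
*If $b|\lambda|<1$, then*
$$\mathbb E\big[\overline{\exp}(\lambda Z)\mid\widetilde\sigma_X^2,\widetilde\sigma^2_{\widetilde X}\big]\le\exp\Big\{\frac{\lambda^2\nu}{2(1-b|\lambda|)}\Big\}.$$
*Hence $\mathbb P\{\|Z\|\ge\sqrt{2\nu s_\delta}+bs_\delta\}\le\delta$.*

The statement in [4] has $(1+\epsilon_N)^2$ in $\nu$, although the proof there also yields the first power.

## 4 Theoretical implications

Adding a second-derivative test to the proof of Theorem 1 gives a sharp scalar constant. This is not needed for Theorems 1–5.

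**Corollary 4.1 (Sharp scalar Hoeffding bound).** *Let $N\ge15$, let $X\in[-1,1]^N$ be exchangeable, and let $\sum_iw_i=0$. Then*
$$\mathbb Ee^{\langle w,X\rangle}\le\exp\Big\{\frac N{N-1}\cdot\frac{\|w\|^2}2\Big\}.$$
*In Theorem 1, the factor $1+2/N_k$ may be replaced by $N_k/(N_k-1)$ whenever $N_k\ge15$.*

See Appendix D for the proof. Lee and Kim [8, Prop. 1] show that the factor must be at least $N/(N-1)$ for even $N$ and at least $(N+1)/N$ for odd $N$. The scalar bound is therefore optimal for even $N\ge16$, and the coefficient of $1/N$ that they ask about equals $1$.

## 5 Discussion

The five theorems reduce to two statements about a single random permutation. Two questions remain.

**Bernstein inflation.** The logarithm in $\epsilon_N$ comes from the average over orderings in Lemma B.2. We do not know whether a critical-point argument can remove it.

**Odd and small $N$.** Corollary 4.1 leaves a gap of order $N^{-2}$ for odd $N$, and it does not cover $N<15$.

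## References

1. R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48, 2002.
2. E. Bacry, S. Gaïffas and J.-F. Muzy. Concentration inequalities for matrix martingales in continuous time. arXiv:1412.7705.
3. R. F. Barber. Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables. *Electron. Commun. Probab.* 29, 2024.
4. C. Cheng and R. F. Barber. Concentration inequalities for exchangeable tensors and matrix-valued data. arXiv:2601.20152, version of November 2026.
5. B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14, 2009.
6. G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd ed. Cambridge University Press, 1952.
7. S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probab. Surv.* 17, 2020.
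8. S. Lee and I. Kim. A sharper Hoeffding bound for weighted sums of exchangeable random variables. arXiv:2608.04900, 2026.
9. R. I. Oliveira. Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600.
10. J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A* 77, 1997.
11. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
12. I. Waudby-Smith and A. Ramdas. Confidence sequences for sampling without replacement. *NeurIPS*, 2020.

## A Technical lemmas

Besides the inequalities of Jensen, Hölder and Markov, we quote only the following classical facts. See [11, Sec. 2] for the first two and [6, Sec. 2.22] for the third.

**Lemma A.1.**

1. *The map $A\mapsto\operatorname{Tr}e^A$ is convex and $\preceq$-increasing on $\mathbb S^d$.*
2. *(Golden–Thompson) $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}(e^Ae^B)$ for $A,B\in\mathbb S^d$.*
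3. *(Newton) The elementary symmetric polynomials of $n$ positive numbers satisfy $e_{s-2}e_s\le e_{s-1}^2$, where $e_0=1$ and $e_j=0$ for $j\notin\{0,\dots,n\}$.*

The next lemma takes the place of Lieb's theorem.

**Lemma A.2.** *Let $M,C\in\mathbb S^d$ be fixed, and let $A\in\mathbb S^d$ be random with $\mathbb Ee^A\preceq I+C$. Then $\mathbb E\operatorname{Tr}e^{M+A}\le\operatorname{Tr}e^{M+C}$.*

*Proof.* By Golden–Thompson,
$$\mathbb E\operatorname{Tr}e^{M+A}\le\operatorname{Tr}(e^M\,\mathbb Ee^A)\le\operatorname{Tr}e^M+\operatorname{Tr}(e^MC).$$
The right side is $f(0)+f'(0)$ for the convex function $f(t)=\operatorname{Tr}e^{M+tC}$, so it is at most $f(1)$. ∎

Two routine reductions apply to all five theorems.

**From MGF bounds to tail bounds.** Each theorem bounds an MGF, possibly a conditional one, by $\exp\{\lambda^2\nu/(2(1-b|\lambda|))\}$ for some $\nu,b\ge0$. If $\nu=0$, this forces $Z=0$. Otherwise, Markov's inequality with $\lambda=\sqrt{2s}/(\sqrt\nu+b\sqrt{2s})$ gives
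$$\mathbb P\{Z\ge\sqrt{2\nu s}+bs\}\le e^{-s}.$$
For matrices, $e^{\lambda\|Z\|}\le(p+r)\,\overline{\exp}(\lambda Z)$ gives the same bound for $\|Z\|$, multiplied by $p+r$. So only the MGF bounds need proof.

**From exchangeable data to fixed data.** Let $g$ be a uniform permutation of the data (one per mode, for tensors), independent of $X$. If $T$ is a permutation-invariant statistic, then $(X,T(X))$ and $(gX,T(X))$ have the same law. The mean $\overline X$ and all the variance parameters above are invariant. Conditioning on $X$, we may therefore assume that the data are a uniformly permuted copy of a fixed $x$.

## B Proofs for Section 2

Let $X_{i_1\cdots i_K}=x_{\pi_1(i_1)\cdots\pi_K(i_K)}$, with independent uniform permutations $\pi_k$. Multiply the telescoping identity
$$W_{i_1\cdots i_K}-\overline W=\sum_{k=1}^KW^{(k)}_{(i_1\cdots i_{k-1}),\,i_k}$$
by $X_{i_1\cdots i_K}$ and sum over all indices. This gives
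$$Z=\sum_{k=1}^KZ_k,\qquad Z_k=R_k\sum_{a,i}W^{(k)}_{ai}(\overline X_k)_{ai}=R_k\sum_{a,i}W^{(k)}_{ai}\,y_{a\pi_k(i)}.\tag{3}$$
Here $y\in[-1,1]^{P_k\times N_k}$ is $\overline x_k$ with its rows permuted by $\pi_1,\dots,\pi_{k-1}$.

Thus $Z_k$ depends only on $\pi_1,\dots,\pi_k$. Let $\mathbb E_k$ denote expectation over $\pi_k$ alone. If we bound each $\mathbb E_ke^{\lambda Z_k}$ by a constant, then integrating out $\pi_K,\dots,\pi_1$ in turn bounds $\mathbb Ee^{\lambda Z}$ by the product of these constants.

### B.1 Proof of Theorem 1

We use the following scalar bound, proved in Appendix B.3.

**Lemma B.1.** *Let $x\in[-1,1]^N$, let $\sum_iw_i=0$, and let $\pi$ be a uniform permutation of $[N]$. Then*
$$\mathbb E\exp\Big\{\sum_iw_ix_{\pi(i)}\Big\}\le\exp\Big\{\Big(1+\frac2N\Big)\frac{\|w\|^2}2\Big\}.$$

Apply Hölder's inequality across the $P_k$ rows in (3), and then the lemma to each row:
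$$\mathbb E_ke^{\lambda Z_k}\le\prod_a\Big(\mathbb E_k\exp\Big\{\lambda P_kR_k\sum_iW^{(k)}_{ai}y_{a\pi_k(i)}\Big\}\Big)^{1/P_k}\le\exp\Big\{\frac{\lambda^2}2\Big(1+\frac2{N_k}\Big)P_kR_k\,\sigma^2_{W,k}\Big\}.$$
Since $P_kR_k=N_1\cdots N_K/N_k$, the theorem follows. ∎

### B.2 Proof of Theorem 2

The next lemma is proved in Appendix B.4. We need only $d=1$ here, and use general $d$ in Appendix C.

**Lemma B.2.** *Let $Y_{ij}\in\mathbb S^d$, $i,j\in[N]$, satisfy $\sum_{i,j}Y_{ij}=0$. For a uniform permutation $\pi$, put*
$$S=\sum_iY_{i\pi(i)},\qquad Q=\sum_iY_{i\pi(i)}^2,\qquad\text{so that}\quad\mathbb EQ=\frac1N\sum_{i,j}Y_{ij}^2.$$

*(a) If $Q\preceq uI$ for every $\pi$, then for all $\lambda\in\mathbb R$,*
$$\tfrac1d\,\mathbb E\operatorname{Tr}e^{\lambda S}\le\exp\{\lambda^2(1+\epsilon_N)^2u/2\}.$$

*(b) If $\|Y_{ij}\|\le\ell$ for all $i,j$, and $\mathbb EQ+\epsilon_NQ\preceq vI$ for every $\pi$, then for $|\lambda|(1+\epsilon_N)\ell<3$,*
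$$\tfrac1d\,\mathbb E\operatorname{Tr}e^{\lambda S}\le\exp\Big\{\frac{\lambda^2(1+\epsilon_N)v}{2(1-|\lambda|(1+\epsilon_N)\ell/3)}\Big\}.$$

The rows of $W^{(k)}$ sum to zero, so we may center each row of $y$ in (3). The centered matrix $\eta$ is $x^{(k)}$ with its rows permuted, and $|\eta_{aj}|\le2$. Thus
$$Z_k=\sum_iY_{i\pi_k(i)},\qquad\text{where}\quad Y_{ij}=R_k\sum_aW^{(k)}_{ai}\eta_{aj}.$$
This array sums to zero, and
$$|Y_{ij}|\le2R_k\omega_k,\qquad Y_{ij}^2\le R_k^2\sum_a\big(W^{(k)}_{ai}\big)^2\sum_a\eta_{aj}^2.$$
Consequently,
$$\mathbb E_kQ+\epsilon_{N_k}Q\le R_k^2\|W^{(k)}\|_F^2\Big(\frac{\|\eta\|_F^2}{N_k}+\epsilon_{N_k}P_k\max_{a,j}\eta_{aj}^2\Big)=R_k\,\sigma^2_{W,k}\,\widetilde\sigma^2_{X,k}.$$
Lemma B.2(b) now bounds $\mathbb E_ke^{\lambda Z_k}$ by the $k$-th factor of the bound in Theorem 2. ∎

### B.3 Proof of Lemma B.1

**Step 1: Passing to a critical point.** The left side is convex in $x$, so we may assume $x\in\{\pm1\}^N$. Then $X=(x_{\pi(i)})_{i\in[N]}$ is uniform on the sign vectors with some fixed number $s$ of plus signs. Put $c=1+2/N$ and
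$$F(w)=\log\mathbb Ee^{\langle w,X\rangle}-\frac c2\|w\|^2.$$
The first term grows at most linearly, so $F$ attains its maximum on the hyperplane $\sum_iw_i=0$. Since $F(0)=0$, it suffices to rule out a maximizer $w\ne0$.

Suppose $w$ is one. Write $\mathbb E_w$ and $\operatorname{Cov}_w$ for moments under the law of $X$ tilted by $e^{\langle w,X\rangle}$, and let $m_i=\mathbb E_wX_i$. The partial derivatives $m_i-cw_i$ of $F$ must all be equal, so
$$m_i-m_j=c(w_i-w_j)\qquad\text{for all }i,j.\tag{4}$$

**Step 2: The law of two coordinates.** Fix $i\ne j$. Let $z_l=e^{2w_l}$, and let $e_n$ be the elementary symmetric polynomials of $(z_l)_{l\ne i,j}$. The tilted law of $(X_i,X_j)$ is
$$(p_{++},\,p_{+-},\,p_{-+},\,p_{--})\ \propto\ (z_iz_je_{s-2},\ z_ie_{s-1},\ z_je_{s-1},\ e_s).$$
Newton's inequality gives
$$\operatorname{Cov}_w(X_i,X_j)=4(p_{++}p_{--}-p_{+-}p_{-+})\le0.$$

Now suppose $t=w_i-w_j\ne0$. Since $p_{+-}=e^{2t}p_{-+}$,
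$$1-\mathbb E_wX_iX_j=2(p_{+-}+p_{-+})=2(p_{+-}-p_{-+})\coth t=(m_i-m_j)\coth t.$$
By (4) and $|m_i-m_j|\le2$, we obtain
$$1-\mathbb E_wX_iX_j=c\,t\coth t,\qquad0<|t|\le2.\tag{5}$$

**Step 3: Concluding the proof.** The vector $w$ is not constant, so we can choose $i$ such that $w_j\ne w_i$ for at least $N/2$ indices $j$. The numbers $-\operatorname{Cov}_w(X_i,X_j)$, $j\ne i$, are nonnegative. They add up to $\operatorname{Var}_wX_i=1-m_i^2$, because $\sum_jX_j$ is constant. So some $j$ with $t=w_i-w_j\ne0$ satisfies
$$-\operatorname{Cov}_w(X_i,X_j)\le\tfrac2N(1-m_i^2)=(c-1)(1-m_i^2).$$
Insert this and $m_j=m_i-ct$ into (5):
$$c\,t\coth t\le1-m_i(m_i-ct)+(c-1)(1-m_i^2)=c\,(1+tm_i-m_i^2)\le c\Big(1+\frac{t^2}4\Big).$$
On the other hand, $h=\tanh(|t|/2)$ satisfies $0<h<|t|/2\le1$. As $h+1/h$ is strictly decreasing on $(0,1]$,
$$t\coth t=\frac{|t|}2\Big(h+\frac1h\Big)>\frac{|t|}2\Big(\frac{|t|}2+\frac2{|t|}\Big)=1+\frac{t^2}4.$$
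This is a contradiction. ∎

### B.4 Proof of Lemma B.2

If $N=1$, then $S=0$. So let $N\ge2$, and write $\theta=\theta_N$ and $\mu=\lambda(1+\epsilon_N)=\lambda/(1-\theta)$.

**Step 1: A scalar inequality.** We use
$$e^{y-\alpha y^2}\le1+y+\beta y^2\tag{6}$$
with two choices of constants.

- For (a), take $\alpha=\frac16$ and $\beta=\frac13$. Then (6) holds for all real $y$ [5]. Indeed, $\log(1+y+y^2/3)-y+y^2/6$ vanishes at $0$, and its derivative $y^3/(9+9y+3y^2)$ has the sign of $y$.
- For (b), take $\alpha=0$ and $\beta=\frac1{2(1-|\mu|\ell/3)}$. Then (6) holds for $|y|\le|\mu|\ell$, by the exponential series and $n!\ge2\cdot3^{n-2}$.

In either case, set
$$A_{ij}=\mu Y_{ij}-\alpha\mu^2Y_{ij}^2,\qquad B_{ij}=\mu Y_{ij}+\beta\mu^2Y_{ij}^2.$$
Diagonalizing $Y_{ij}$ and applying (6) shows that $e^{A_{ij}}\preceq I+B_{ij}$.

**Step 2: One ordering of the rows.** Fix an ordering of $[N]$, and reveal the values $\pi(i)$ in that order. Let $J_i$ consist of $i$ and the indices after it, and put
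$$C_i=\frac1{|J_i|}\sum_{l\in J_i}B_{i\pi(l)}.$$
Just before $\pi(i)$ is revealed, the set $\pi(J_i)$ is known and $\pi(i)$ is uniform on it. So $C_i$ is known, and the conditional mean of $e^{A_{i\pi(i)}}$ is $\preceq I+C_i$.

Let $G$ be the sum of $A_{l\pi(l)}-C_l$ over the indices $l$ before $i$. Lemma A.2, with $M=G-C_i$, shows that the conditional mean of $\operatorname{Tr}e^{G+A_{i\pi(i)}-C_i}$ is at most $\operatorname{Tr}e^G$. By induction,
$$\mathbb E\operatorname{Tr}\exp\Big\{\sum_i\big(A_{i\pi(i)}-C_i\big)\Big\}\le d.\tag{7}$$

**Step 3: Concluding the proof.** By convexity of $\operatorname{Tr}\exp$, (7) remains true when the exponent is averaged over all orderings with $\pi$ held fixed.

Under a uniform ordering, $|J_i|$ is uniform on $[N]$. So the average of $C_i$ gives weight $H_N/N$ to $B_{i\pi(i)}$. By symmetry, it gives each other $B_{ij}$ the weight $\frac{1-H_N/N}{N-1}=\frac{1-\theta}N$. This average is therefore
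$$\theta B_{i\pi(i)}+\frac{1-\theta}N\sum_jB_{ij}.$$
Using $\sum_{i,j}Y_{ij}=0$ and $(1-\theta)\mu=\lambda$, we obtain
$$\mathbb E\operatorname{Tr}e^{\lambda S-\mu^2\Delta}\le d,\qquad\text{where}\quad\Delta=\alpha Q+\beta\,\frac{\mathbb EQ+\epsilon_NQ}{1+\epsilon_N}.$$
In case (a), $\Delta\preceq\frac u2I$. In case (b), $\Delta\preceq\frac{\beta v}{1+\epsilon_N}I$. Both claims follow by monotonicity of $\operatorname{Tr}\exp$. ∎

## C Proofs for Section 3

Let $X_i=x_{\pi(i)}$ with $x_1,\dots,x_N$ fixed. In this appendix, $\xi_j=x_j-\overline x$ denotes the centered fixed data, so $\|\xi_j\|\le2$. Apply Lemma B.2 with $d=p+r$ to
$$Y_{ij}=\mathcal D(W_i\xi_j).$$
This array sums to zero and $S=\mathcal D(Z)$, so $\frac1d\operatorname{Tr}e^{\lambda S}=\overline{\exp}(\lambda Z)$.

### C.1 Proof of Theorem 3

Since $\|Y_{ij}\|\le2\|W_i\|$, part (a) applies with $u=4\sum_i\|W_i\|^2$. ∎

### C.2 Proof of Theorem 4

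Let $\widetilde\xi_j=\iota(x_j)-\frac1N\sum_l\iota(x_l)$, so $\|\widetilde\xi_j\|\le2$. Subtracting from $W_ix_j=\iota(x_j)V_i$ its average over $j$ gives $W_i\xi_j=\widetilde\xi_jV_i$. Hence
$$Y_{ij}^2=\begin{bmatrix}W_i\xi_j\xi_j^\top W_i^\top&0\\0&V_i^\top\widetilde\xi_j^\top\widetilde\xi_jV_i\end{bmatrix}\preceq4\begin{bmatrix}W_iW_i^\top&0\\0&V_i^\top V_i\end{bmatrix}.\tag{8}$$
Part (a) applies with $u=4\max\{\sigma_W^2,\sigma_V^2\}$. ∎

### C.3 Proof of Theorem 5

The identity $W_i\xi_j=\widetilde\xi_jV_i$ gives $\|Y_{ij}\|\le2L$. By (8), the matrix $\mathbb EQ+\epsilon_NQ$ is block diagonal, with upper block
$$\sum_iW_i\Big(\frac1N\sum_j\xi_j\xi_j^\top+\epsilon_N\,\xi_{\pi(i)}\xi_{\pi(i)}^\top\Big)W_i^\top\preceq\widetilde\sigma_X^2\sum_iW_iW_i^\top.$$
In the same way, the lower block is $\preceq\widetilde\sigma^2_{\widetilde X}\sum_iV_i^\top V_i$. Part (b) applies with $\ell=2L$ and $v=\max\{\widetilde\sigma_X^2\sigma_W^2,\ \widetilde\sigma_{\widetilde X}^2\sigma_V^2\}$. ∎

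## D Proof of Corollary 4.1

Follow Steps 1 and 2 of Appendix B.3 with $c=N/(N-1)\le15/14$, and suppose that $w\ne0$ maximizes $F$. For $0<|t|\le2$, the partial fraction expansion of $\coth$ and the bound $e^4<55$ give
$$\frac{t\coth t-1}{t^2}=\sum_{n\ge1}\frac2{t^2+\pi^2n^2}\ge\frac{2\coth2-1}4=\frac14\Big(1+\frac4{e^4-1}\Big)>\frac c4.$$
Whenever $t=w_i-w_j\ne0$, (4) gives $m_im_j\ge-(m_i-m_j)^2/4=-c^2t^2/4$. So by (5),
$$-\operatorname{Cov}_w(X_i,X_j)=c\,t\coth t-1+m_im_j>c-1.$$
The rows of the covariance matrix sum to zero. Therefore
$$\operatorname{Var}_w\langle w,X\rangle=-\sum_{i<j}\operatorname{Cov}_w(X_i,X_j)(w_i-w_j)^2>(c-1)N\|w\|^2=c\|w\|^2.$$
Thus $\tau\mapsto F(\tau w)$ has positive second derivative at $\tau=1$, contradicting maximality. This proves the scalar bound. Using it in place of Lemma B.1 in Appendix B.1 gives the tensor statement. ∎
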